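# A Minimax-Optimal Subspace Algorithm for Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many communication rounds nonconvex federated learning needs when each client evaluates its stochastic gradients only in a low-dimensional subspace. We propose **NestSub**, which spreads orthogonal subspaces over the clients and combines their messages through a nested estimator on the server. Its per-round client costs are no larger than those of FedSub. Its convergence guarantee removes the bounded-gradient assumption of FedSub, improves the dependence on the compression ratio and the number of clients, and covers partial participation. When the subspace has at most half the full dimension, we prove a lower bound that matches this guarantee in every parameter, up to a universal constant. The lower bound allows randomization, adaptive subspaces and arbitrary local updates. We also show that methods with one shared subspace per round cannot attain the optimal complexity in general.

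## I. Introduction

Federated learning (FL) trains one model on data held by $n$ clients. For large models, a client may be unable to compute, store or upload a full gradient. Subspace methods replace the gradient of an $m\times d$ layer by an $r\times d$ projection, which is smaller by the factor $\theta=m/r$.

Zhang, Fan, Xu and Yuan [1] proposed FedSub for this setting. In each round, every client takes $\tau$ stochastic steps in a shared random subspace, with gradient variance $\sigma^2/b$. For a single layer, their main theorem gives

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2=\mathcal O\Big(\frac{\theta}{K\tau\eta}+\frac{\eta\theta\sigma^2}{nb}+\frac{\eta\tau(\theta-1)B_g^2}{n}\Big)
$$

for step sizes $\eta=\mathcal O(1/(\theta n\tau))$. Here $B_g$ is assumed to bound the client gradients along the trajectory. The later method SSF [2] avoids this assumption by keeping full-dimensional control variates. These results leave open which rate is optimal, and whether the clients should share a subspace at all. We answer both questions.

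### A. Contributions

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $S\le n$ the number of clients used per round. Put $\nu^2=\sigma^2/(b\tau)$. Let $\delta\le L$ measure how much the client Hessians differ; the choice $\delta=L$ is always valid. Define

$$
\mathcal K(\epsilon)=\frac{n\theta}{S}+\Big(L+\frac{\theta L}{S}+\frac{\theta\sqrt n\,\delta}{S}\Big)\frac{\Delta}{\epsilon^2}+\frac{\theta L\Delta\nu^2}{S\epsilon^4}.\tag{1}
$$

(i) NestSub reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $\mathcal O(\mathcal K(\epsilon))$ rounds. It needs no bound on the gradients or on their dissimilarity, and its clients keep no state between rounds.

(ii) For $r\le m/2$, every subspace method needs $\Omega(\mathcal K(\epsilon))$ rounds.

(iii) In the same range, shared-subspace methods also need $\Omega(\theta L\Delta/\epsilon^2)$ rounds. Hence no sharper analysis of FedSub or SSF can give (1).

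**Table I.** Rounds needed for $S=n$, $\theta\ge2$ and $\delta=L=\Delta=1$.

| Method | Rounds |
|---|---|
| FedSub [1, Theorem 1], best $\eta$ | $\mathcal O\big(\frac{n\theta^2}{\epsilon^2}+\frac{\theta^2(\nu^2+B_g^2)}{n\epsilon^4}\big)$ |
| Any shared-subspace method (Theorem 2) | $\Omega\big(\frac{\theta}{\epsilon^2}+\frac{\theta\nu^2}{n\epsilon^4}\big)$ |
| **NestSub** (Theorem 1) | $\mathcal O\big(\theta+\frac{1+\theta/\sqrt n}{\epsilon^2}+\frac{\theta\nu^2}{n\epsilon^4}\big)$ |
| Any subspace method (Theorem 2) | $\Omega\big(\theta+\frac{1+\theta/\sqrt n}{\epsilon^2}+\frac{\theta\nu^2}{n\epsilon^4}\big)$ |

### B. Related Work

Three lines of work bear on our results.

*1) Full-Space Federated Learning.* Scaffold [3] handles heterogeneous data with control variates. With momentum, its $\epsilon^{-2}$ term has the coefficient $1+n^{2/3}/S$ [4]. At $\theta=1$, our bound lowers this to $1+\sqrt n/S$.

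Among compressed methods, MARINA [5] obtains the coefficient $1+\theta/\sqrt n$ with exact gradients. Szlendak, Tyurin and Richtárik [6] introduced the parameter $\delta$ and refined this coefficient by giving different coordinates to different clients. We borrow both ideas. The stochastic version of MARINA requires smoothness of the sampled gradients, which we do not assume.

M4 [7] needs only bounded variance, but it uses full gradients and full-size client buffers. Its round bound contains a term of order $\theta\nu L\Delta/(\sqrt n\,\epsilon^3)$. For $S=n$, our noise term is smaller when $\nu^2<n\epsilon^2$. For larger noise, M4 benefits from seeing full gradients.

*2) Single-machine Learning.* Random subspaces are used for memory-efficient training in [8]. Our estimator combines the recursive differences of SARAH [9] with the nested reference points of Zhou, Xu and Gu [10]. Here the nesting serves to control noise that does not cancel in gradient differences.

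Our hard function is a variant of the chain of Peng, Tang and Jia [11], who proved the tight $\sqrt n$ lower bound for finite sums with exact full gradients. It shares their flat gate and their device of spreading a hidden direction over all components. The bounded radial map comes from [12], and placing the noise at the front of the chain comes from [13]. Xia and Yuan [14] reduce exact oracle replies to linear measurements in zeroth-order optimization. To these ideas we add a Gaussian posterior estimate that treats projections, noise, heterogeneity and local updates together.

*3) Federated Subspace Learning.* FedSub [1], SSF [2] and FedSLoP [15] all draw one subspace per round for all clients. SSF attains the rate $\widetilde{\mathcal O}(1/K+1/\sqrt{n\tau K})$, with the other parameters suppressed, under smoothness and bounded variance. Related lower bounds concern worst-case compressors [16] or random sparsification [17]. Ours let the algorithm choose its subspaces.

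**Notation.** We write $[n]=\{1,\dots,n\}$. A model is a collection of matrices $x_l\in\mathbb R^{m_l\times d_l}$, and matrix operations act layer by layer. Norms and inner products of models are Frobenius. With subspace dimensions $r_l\le m_l$, we set $\theta=\max_l m_l/r_l$. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

## II. Preliminary

### A. Problem Formulation

We consider

$$
\min_x\ f(x)=\frac1n\sum_{i=1}^nf_i(x),
$$

where client $i$ has stochastic gradients $\hat\nabla f_i$ of its loss $f_i$. Starting from $x^0$, we seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

### B. Subspace Projection

**Definition 1.** A *subspace method* runs for $K$ rounds and then outputs a point $\hat x$. In each round:

1. The server selects at most $S$ clients. For each selected client $i$, it chooses $P_i=\{P_{i,l}\}_l$ with $P_{i,l}\in\mathbb R^{m_l\times r_l}$.
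2. Each selected client makes $\tau$ successive queries. A query at $z$ returns $P_i^T\hat\nabla f_i(z)$.

All choices, including the output, may depend on a random seed and on all answers from earlier rounds. A query may also depend on the same client's earlier answers in the current round. The method is *shared* if, in each round, all $P_i$ are equal.

Query points and message sizes are unrestricted. FedSub, SSF and FedSLoP are shared subspace methods when their auxiliary variables are initialized independently of the data.

## III. Algorithm

### A. Proposed Algorithm

Let $q=\lceil\theta\rceil$. In each layer, split an orthonormal basis of $\mathbb R^{m_l}$ into $q$ groups of at most $r_l$ vectors. The coordinate basis is a valid choice. Let $Q_a$ have group $a$ as its columns, padded with zero columns. Then $\Pi_a=Q_aQ_a^T$, $a\in[q]$, are mutually orthogonal projectors that sum to $I$.

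Given an integer $p\ge1$ and a bijection $\pi:\mathbb Z_n\to[n]$, a *probe* at $x$ consists of $pq$ tasks. Task $s\in[pq]$ has the block $a(s)=\lceil s/p\rceil$ and the client $i(s)=\pi(s\bmod n)$. That client uploads

$$
B_s=\frac1\tau\sum_{t=1}^{\tau}Q_{a(s)}^T\hat\nabla f_{i(s)}(x),
$$

using a fresh mini-batch for each $t$. The server forms

$$
\mathrm{Probe}(x,p,\pi)=\frac1p\sum_{s=1}^{pq}Q_{a(s)}B_s .
$$

Any $S$ consecutive tasks belong to distinct clients, so a probe takes $\lceil pq/S\rceil$ rounds. We also define

$$
\mathrm{Diff}(x,z,p)=\mathrm{Probe}(x,p,\pi)-\mathrm{Probe}(z,p,\pi),
$$

where one fresh uniform $\pi$ is used for both probes.

**Algorithm 1 (NestSub).**

1. **Input:** $x^0$, integers $N,p\ge1$, and a step size $\eta$.
2. Set $J=\lceil\sqrt{n/p}\,\rceil$ and $p_0=n\lceil p/n\rceil$.
3. **For** $k=0,\dots,N-1$, with $k^-=J\lfloor(k-1)/J\rfloor$:
   - if $J^2\mid k$, set $g^k=\mathrm{Probe}(x^k,p_0,\pi)$ with a fresh uniform $\pi$;
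   - else if $J\mid k$, set $g^k=g^{k^-}+\mathrm{Diff}(x^k,x^{k^-},Jp)$;
   - else set $g^k=g^{k^-}+\mathrm{Diff}(x^k,x^{k^-},p)$;
   - update $x^{k+1}=x^k-\eta g^k$.
4. **Output** $\hat x$, drawn uniformly from $x^0,\dots,x^{N-1}$.

### B. Nested Differences to Handle Heterogeneity

A small probe estimates each block from only a few clients, so its error depends on how much their gradients differ. Subtracting two probes with the same $\pi$ leaves an error controlled by $\delta\|x-z\|$.

The sampling noise does not cancel in this subtraction, and a recursion at every step would accumulate it. NestSub therefore recurses only every $J$ steps, with probes that are $J$ times larger. There are fewer than $J$ such updates between restarts. Together they carry no more noise variance than the bound for one ordinary difference.

### C. Efficiency

For one layer, a selected client uploads $rd$ numbers and computes $\tau$ projected gradients per round, as in FedSub. It stores the model, one $m\times r$ matrix and one $r\times d$ accumulator. The server broadcasts at most one model per round, as in [1, Algorithm 1], and stores a constant number of model-size arrays.

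## IV. Analysis

We work under two assumptions.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$. The number $\delta\in[0,L]$ satisfies, for all $x,z$,

$$
\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(z)\|^2\le\delta^2\|x-z\|^2.\tag{2}
$$

**Assumption 2.** Each call to $\hat\nabla f_i(x)$ uses a fresh independent sample. It has mean $\nabla f_i(x)$ and variance at most $\sigma^2/b$.

A variance is at most the corresponding second moment, so smoothness implies (2) with $\delta=L$. Thus (2) restricts nothing. The remaining conditions are all used in the analysis of [1].

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta=1/(2L)$ and $p\ge2\sqrt n\,\delta/L$. Then Algorithm 1 uses $K\le 2N+(2n+10Np)q/S$ rounds and satisfies*

$$
\mathbb E\|\nabla f(\hat x)\|^2=\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4L\Delta}{N}+\frac{5\nu^2}{p}.\tag{3}
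$$

*Further, for $\epsilon^2\le L\Delta$, the choices*

$$
N=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad p=\Big\lceil\max\Big\{1,\frac{2\sqrt n\,\delta}{L},\frac{10\nu^2}{\epsilon^2}\Big\}\Big\rceil
$$

*give $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ with $K=\mathcal O(\mathcal K(\epsilon))$.*

*Proof.* See Appendix A.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $m\ge2r$, $1\le S\le n$, $\tau,b\ge1$, $\sigma\ge0$, $0\le\delta\le L$ and $0<\epsilon^2\le cL\Delta$. Consider one $m\times d$ layer, with $d$ sufficiently large in terms of these parameters. Suppose a subspace method guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every problem satisfying Assumptions 1 and 2. Then*

$$K\ge c\,\mathcal K(\epsilon).$$

*If the method is shared, then also $K\ge c\,\theta L\Delta/\epsilon^2$.*

*Proof.* See Appendix B.

For full participation, the theorems have three consequences.

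**(i)** With $K\ge C\theta$ rounds, for a universal $C$, one attains

$$
\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\bigg(\Big(1+\frac{\theta}{\sqrt n}\Big)\frac{L\Delta}{K}+\sqrt{\frac{\theta L\Delta\sigma^2}{nb\tau K}}\bigg).
$$

(If the target exceeds $L\Delta$, output $x^0$, since $\|\nabla f(x^0)\|^2\le2L\Delta$.) Compared with [1], the term in $B_g$ disappears and the noise term shrinks by $\sqrt\theta$. The coefficient of $1/K$ falls from $n\theta^2$ to $1+\theta/\sqrt n$. With exact gradients, the rate improves from $1/\sqrt K$ to $1/K$.

**(ii)** With $p=n\lceil2+10\nu^2/(n\epsilon^2)\rceil$, Algorithm 1 is itself shared. The optimal complexity of shared methods is therefore

$$
\Theta\Big(\frac{\theta L\Delta}{\epsilon^2}+\frac{\theta L\Delta\nu^2}{n\epsilon^4}\Big).
$$

When $\nu^2\le\sqrt n\,\epsilon^2$ and $\epsilon^2\le cL\Delta/\sqrt n$, NestSub with the parameters of Theorem 1 beats every shared method by a factor $\Omega(\min\{\theta,\sqrt n\})$.

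**(iii)** NestSub evaluates all $\tau$ local gradients at the broadcast point. By Theorem 2, moving between local queries cannot improve the worst-case order, even when $\delta=0$.

**Remark 1.** Theorem 2 needs some restriction on $r$. Suppose $r=m$, $S=n$ and $\delta=\sigma=0$. One round reveals the constant $\nabla f_i-\nabla f$. For large $\tau$, a client can then run gradient descent on $f$ within the second round.

**Remark 2.** The lower bound does not cover methods that compute full gradients before compressing them. As in Table I of [1], downlink traffic is not charged. A shared subspace can have a practical advantage there, because the model update is itself low-dimensional.

## V. Conclusions

We have identified the round complexity of subspace FL for $r\le m/2$, up to a universal constant. NestSub attains it with stateless clients and without bounded gradients. The results are theoretical, and we report no experiments. Tight bounds for narrow layers, and for models that charge the downlink, are left for future work.

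## VI. Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Fix $x,z$ and an integer $p\ge1$, and let $\pi$ be uniform.*

*(a) If $n\mid p$, then $\mathrm{Probe}(x,p,\pi)$ has mean $\nabla f(x)$ and variance at most $\nu^2/p$.*

*(b) $\mathrm{Diff}(x,z,p)$ has mean $\nabla f(x)-\nabla f(z)$ and variance at most $(\delta^2\|x-z\|^2+2\nu^2)/p$.*

*Proof.* Write

$$
\mathrm{Probe}(x,p,\pi)=\frac1p\sum_s\Pi_{a(s)}\nabla f_{i(s)}(x)+Z(x).
$$

Given $\pi$, the noise $Z(x)$ is a sum of independent centered terms. Each $i(s)$ is uniform on $[n]$, and each block has $p$ tasks. Therefore

$$
\mathbb E\|Z(x)\|^2=\frac1{p^2}\sum_{a=1}^q\frac pn\sum_{i=1}^n\frac1\tau\,\mathbb E\|\Pi_a(\hat\nabla f_i(x)-\nabla f_i(x))\|^2\le\frac{\nu^2}{p},
$$

where we use $\sum_a\|\Pi_av\|^2=\|v\|^2$. If $n\mid p$, every client occurs $p/n$ times in every block. The first term of the probe then equals $\nabla f(x)$, which proves (a).

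For (b), put $\zeta_i=\nabla(f_i-f)(x)-\nabla(f_i-f)(z)$, so that $\sum_i\zeta_i=0$. Then

$$
\mathrm{Diff}(x,z,p)-\big(\nabla f(x)-\nabla f(z)\big)=\sum_{a=1}^qY_a+Z(x)-Z(z),\qquad Y_a=\frac1p\sum_{s:\,a(s)=a}\Pi_a\zeta_{i(s)} .
$$

Each $Y_a$ is centered. Complete cycles of $n$ tasks cancel in $Y_a$, leaving at most $p$ tasks with distinct residues modulo $n$. For two such tasks $s\ne s'$,

$$
\mathbb E\langle\Pi_a\zeta_{i(s)},\Pi_a\zeta_{i(s')}\rangle=-\frac1{n(n-1)}\sum_i\|\Pi_a\zeta_i\|^2\le0 .
$$

Hence $\mathbb E\|Y_a\|^2\le\frac1{pn}\sum_i\|\Pi_a\zeta_i\|^2$. The $Y_a$ are mutually orthogonal, so (2) gives $\mathbb E\|\sum_aY_a\|^2\le\delta^2\|x-z\|^2/p$. Given $\pi$, the two noise terms are independent and centered. They add at most $2\nu^2/p$. ∎

Let $\mathcal E_k=\mathbb E\|g^k-\nabla f(x^k)\|^2$ and $V_k=\mathbb E\|x^{k+1}-x^k\|^2$.

**Lemma 2.** *Algorithm 1 satisfies*

$$
\sum_{k<N}\mathcal E_k\le\frac{5N\nu^2}{p}+\frac{8n\delta^2}{p^2}\sum_{k<N}V_k .
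$$

*Proof.* If $J^2\mid k$, Lemma 1(a) gives $\mathcal E_k\le\nu^2/p_0\le\nu^2/p$. This settles the case $p\ge n$, in which $J=1$. Now let $p<n$, so that $J^2\le4n/p$.

Suppose step $k$ calls $\mathrm{Diff}$ with size $p'\in\{p,Jp\}$. The error of this call is centered given the past. Since $k-k^-\le J$, Lemma 1(b) and the Cauchy–Schwarz inequality give

$$
\mathcal E_k\le\mathcal E_{k^-}+\frac1{p'}\Big(J\delta^2\sum_{t=k^-}^{k-1}V_t+2\nu^2\Big).
$$

Put $k_1=J\lfloor k/J\rfloor$ and $k_2=J^2\lfloor k/J^2\rfloor$. Unrolling back to $k_2$ uses at most one call of size $p$ and fewer than $J$ calls of size $Jp$. Thus

$$
\mathcal E_k\le\frac{5\nu^2}{p}+\frac{\delta^2}{p}\sum_{t=k_2}^{k_1-1}V_t+\frac{J\delta^2}{p}\sum_{t=k_1}^{k-1}V_t .
$$

A given $V_t$ occurs in the first sum for at most $J^2$ values of $k$, and in the second for at most $J$. Its total coefficient is at most $2J^2\delta^2/p\le8n\delta^2/p^2$. ∎

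We now prove the theorem. Smoothness and the update $x^{k+1}=x^k-\eta g^k$ give

$$
f(x^{k+1})\le f(x^k)-\frac\eta2\|\nabla f(x^k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\eta2\|g^k-\nabla f(x^k)\|^2 .
$$

Set $\eta=1/(2L)$, multiply by $4L$, take expectations and sum over $k$. Lemma 2 yields

$$
\sum_{k<N}\mathbb E\|\nabla f(x^k)\|^2\le4L\Delta+\frac{5N\nu^2}{p}-\Big(2L^2-\frac{8n\delta^2}{p^2}\Big)\sum_{k<N}V_k .
$$

The last bracket is nonnegative because $p\ge2\sqrt n\,\delta/L$. This proves (3).

It remains to count rounds. There are at most $1+N/J^2$ restarts, and each takes $\lceil p_0q/S\rceil\le2(n+p)q/S$ rounds. Since $(n+p)/J^2\le2p$, the restarts take at most $(2n+6Np)q/S$ rounds in total.

There are at most $N$ calls to $\mathrm{Diff}$, and their sizes sum to at most $2Np$. A call of size $p'$ takes at most $2+2p'q/S$ rounds. These calls therefore take at most $2N+4Npq/S$ rounds.

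Adding the two counts gives the bound on $K$. Substituting $N$ and $p$, and using $q\le2\theta$, gives $K=\mathcal O(\mathcal K(\epsilon))$. ∎

### B. Proof of Theorem 2

Take $x^0=0$. We may assume that each $P_i$ has $r$ orthonormal columns. Indeed, replacing $P_i$ by an orthonormal basis of an $r$-dimensional space containing its range only gives the method more information. Unused columns can be appended to $x$, so it suffices to treat one large width for each instance.

*1) The hard functions.* Split $x$ into $T$ column blocks $x_1,\dots,x_T\in\mathbb R^{m\times d_0}$. We regard each block as a vector of dimension $D=md_0$. The matrix $P^T$ acts on each block separately and returns $D/\theta$ numbers per block.

Let $h\in\{1,n\}$. Draw independent vectors $v_{i,j}\sim\mathcal N(0,I_D/D)$ for $i\in[h]$ and $j\in[T]$, and put

$$
u_j=h^{-1/2}\sum_{i=1}^hv_{i,j}.
$$

We call $(v_{i,j})_{i\le h}$ the *data of link $j$*. Client $i$ holds $w_{i,j}=u_j$ if $h=1$, and $w_{i,j}=\sqrt n\,v_{i,j}$ if $h=n$. In both cases $\frac1n\sum_{i=1}^nw_{i,j}=u_j$.

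Call the data *regular* if $0.99\le\|u_j\|\le2$ and $\|v_{i,j}\|\le2$ for all $i,j$. Each of these squared norms has mean $1$ and variance $2/D$. Hence the data are regular with probability tending to $1$ as $d_0\to\infty$.

Define $\phi(z)=(1+\|z\|^2)^{-1/2}$ and $\rho(z)=\phi(z)z$. Then $\|\rho\|^2=1-\phi^2$. The Jacobian of $\rho$ is $H=\phi\,(I-\rho\rho^T)$, whose eigenvalues lie in $[\phi^3,\phi]$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Put $y_0=1$ and $y_j=\langle u_j,\rho(x_j)\rangle$ for $j\ge1$. Define

$$
F_i(x)=\frac{\|x\|^2}{40}-\sum_{j=1}^T\psi(y_{j-1})\big(2+\langle w_{i,j},\rho(x_j)\rangle\big).\tag{4}
$$

The average of these functions is $F(x)=\|x\|^2/40-\sum_j\psi(y_{j-1})(2+y_j)$.

**Lemma 3.** *There is a universal $\ell$ such that, for regular data:*

*(a) each $F_i$ is $\ell\sqrt h$-smooth;*

*(b) $F(0)-\inf F\le4T$;*

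*(c) $\|\nabla F(x)\|\ge0.03$ whenever $y_T\le4/5$.*

*Proof.* (a) Both $\phi$ and $\rho$ are bounded by $1$ and are $1$-Lipschitz, so $H$ is $3$-Lipschitz. Hence $z\mapsto\langle w,\rho(z)\rangle$ and its first two derivatives are bounded by $3\|w\|$. Since $\|u_j\|\le2$ and $\|w_{i,j}\|\le2\sqrt h$, the Hessian of each summand in (4) has operator norm $\mathcal O(\sqrt h)$. Summands whose indices have equal parity involve disjoint blocks. The whole sum therefore also has Hessian norm $\mathcal O(\sqrt h)$.

(b) Since $|y_j|\le2$, we have $F(0)\le0$ and $F\ge-4T$.

(c) Let $j\ge1$ be the first index with $y_j\le4/5$, so that $\psi(y_{j-1})=1$. Write $u,y,\phi,\rho,H$ for the quantities of block $j$. Block $j$ of $\nabla F(x)$ is

$$
g=\frac{x_j}{20}-\beta Hu=\Big(\frac1{20\phi}+\beta\phi y\Big)\rho-\beta\phi u .
$$

Here $\beta=1+\psi'(y_j)(2+y_{j+1})\ge1$ if $j<T$, and $\beta=1$ if $j=T$. There are three cases.

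- If $\phi\ge1/2$, then $\|x_j\|\le\sqrt3$ and $\|Hu\|\ge0.99/8$. So $\|g\|\ge0.99/8-\sqrt3/20>0.03$.
- If $\phi<1/2$ and $y\le0$, then $\|\rho\|^2>3/4$. So $\|g\|\ge\langle g,\rho\rangle=\|\rho\|^2/(20\phi)-\beta\phi^3y\ge3/40$.
- If $\phi<1/2$ and $0<y\le4/5$, the coefficient of $\rho$ in $g$ is at least $1/10$. The component of $g$ orthogonal to $u$ then has norm at least $\frac1{10}\sqrt{3/4-(0.8/0.99)^2}>0.03$. ∎

*2) Adaptive Gaussian measurements.* Let $v_1,\dots,v_h\sim\mathcal N(0,I_D/D)$ be independent, and let $u=h^{-1/2}\sum_iv_i$. A *measurement* chooses an index $i$, a unit vector $e$ and a level $\omega\ge0$. It returns $\langle v_i,e\rangle+\omega\gamma$, with a fresh $\gamma\sim\mathcal N(0,1/D)$. Its *cost* is $1/(1+\omega^2)$.

**Lemma 4.** *An observer with independent side information makes a bounded number of adaptive measurements, whose total cost never exceeds $0.51hD$. It then outputs $z$ with $\|z\|\le1$. For a universal $C$,*

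$$\mathbb P\big(|\langle u,z\rangle|>3/4\big)\le C/D .$$

*Proof.* By induction on the measurements, the $v_i$ remain independent Gaussian vectors given the observer's information, with covariances $\Sigma_i\preceq I/D$. Indeed, each choice $(i,e,\omega)$ is determined by that information. Gaussian conditioning then changes only the law of $v_i$, replacing $\Sigma_i$ by

$$
\Sigma_i-\frac{\Sigma_iee^T\Sigma_i}{e^T\Sigma_ie+\omega^2/D}.
$$

There is no change if the denominator vanishes.

Put $t=De^T\Sigma_ie\in[0,1]$. Since $\|\Sigma_ie\|^2\le t/D^2$, the trace drops by at most

$$
\frac{t}{D(t+\omega^2)}\le\frac1{D(1+\omega^2)}.
$$

Let $\mathcal G$ be the final information. Given $\mathcal G$, the vector $u$ has some mean $\mu$ and covariance $\Sigma=\frac1h\sum_i\Sigma_i\preceq I/D$. The cost bound gives $\operatorname{Tr}\Sigma\ge0.49$. Therefore

$$
\|\mu\|^2=\mathbb E[\|u\|^2\mid\mathcal G]-\operatorname{Tr}\Sigma\le0.51+\mathbb E[\|u\|^2-1\mid\mathcal G].
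$$

The last term has second moment at most $2/D$. As $0.73^2>0.51$, Chebyshev's inequality gives $\mathbb P(\|\mu\|>0.73)=\mathcal O(1/D)$.

Since $z$ is $\mathcal G$-measurable, $\mathbb E\langle u-\mu,z\rangle^2\le1/D$. Hence $\mathbb P(|\langle u-\mu,z\rangle|>0.02)=\mathcal O(1/D)$. The two estimates prove the lemma. ∎

*3) The oracle and the rate of progress.* Fix $\omega\ge0$. For each query, draw fresh independent vectors $\xi_1,\dots,\xi_T\sim\mathcal N(0,I_D/D)$. Let $j^*=\max\{j\in[T]:y_{j-1}>3/4\}$, which exists because $y_0=1$. The oracle $G_i(x)$ is $\nabla F_i(x)$ with the vector

$$-\omega\,\psi(y_{j^*-1})\,\phi(x_{j^*})\,\xi_{j^*}$$

added to block $j^*$. It is unbiased and has variance at most $\omega^2$.

The *truncated oracle* $G_i^j$ is defined in the same way, with $T$ replaced by $j$ in the sum in (4) and in the definition of $j^*$. It has two properties.

**(P1)** If $y_{j'}\le3/4$ for all $j'\ge j$, then $G_i^j(x)=G_i(x)$. This holds because $\psi$ and $\psi'$ vanish in every omitted summand, and $j^*$ is unchanged.

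**(P2)** $P^TG_i^j(x)$ does not involve the links after $j$. It involves link $j$ and $\xi_j$ only through

$$
\langle w_{i,j},\rho(x_j)\rangle\qquad\text{and}\qquad P^T(w_{i,j}+\omega\xi_j).\tag{5}
$$

To verify (P2), note that block $j$ of $G_i^j(x)$ equals

$$
\frac{x_j}{20}-\psi(y_{j-1})\,\phi(x_j)\Big(w_{i,j}+\omega\xi_j-\langle w_{i,j},\rho(x_j)\rangle\rho(x_j)\Big).
$$

This formula also holds when $y_{j-1}\le3/4$, since then $\psi(y_{j-1})=0$. Block $j-1$ involves link $j$ only through the scalar in (5). No other block involves link $j$.

We use five settings. The last column is justified in the proof of Lemma 5.

| Case | $h$ | $\omega$ | $\bar R$ | Cost of the matrices in (5) over $R$ rounds |
|---|---|---|---|---|
| (a) | $1$ | $0$ | $1$ | $D/\theta$ |
| (b) | $1$ | $0$ | $\theta/(2S)$ | $RSD/\theta$ |
| (c) | $1$ | $>0$ | $\theta\omega^2/(2S\tau)$ | $RS\tau D/(\theta\omega^2)$ |
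| (d) | $n$ | $0$ | $n\theta/(2S)$ | $RSD/\theta$ |
| (e), shared methods | $1$ | $0$ | $\theta/2$ | $RD/\theta$ |

**Lemma 5.** *In any of these cases, let $T\ge2$ and $1\le R\le\bar R$ be integers. Run a subspace method with the oracles $G_i$ for at most $(T-1)R$ rounds. As $d_0\to\infty$, its output satisfies $y_T\le3/4$ with probability tending to $1$, uniformly over the method.*

*Proof.* Call rounds $(j-1)R+1,\dots,jR$ *phase $j$*. Consider an auxiliary run with the same seed, data and noise, in which the queries of phase $j$ are answered by $G_i^j$.

Fix a query of phase $j$ in this run, identified by its round, client slot and local step. By (P2), it is independent of every link $j'>j$. Lemma 4 with no measurements gives $\mathbb P(y_{j'}>3/4)\le C/D$ for these links.

For link $j$, apply Lemma 4 to an observer who knows the seed, the earlier links and all noise vectors with index below $j$. By (P2), this observer can reproduce all earlier phases without any measurement. It can then reproduce the chosen query by measuring the quantities (5) for the preceding answers of phase $j$ on which that query depends.

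The scalars in (5) cost at most $RS\tau$, which is at most $0.01D$ for large $d_0$. Each matrix in (5) amounts to $D/\theta$ measurements of level $\omega$. Their noises are independent because $P$ has orthonormal columns and $\xi_j$ is fresh. The number of matrices needed is as follows.

- In (a), the phase is a single round. Within it, the query depends only on its own client's answers, so one matrix suffices.
- In (b) and (d), one matrix per selected client and round suffices, since it does not depend on the query point.
- In (c), one matrix per query suffices, and each entry costs at most $\omega^{-2}$.
- In (e), one matrix per round serves all clients.

This gives the last column of the table. Since $R\le\bar R$ and $\theta\ge2$, each cost there is at most $hD/2$. Lemma 4 with $z=\rho(x_j)$ now gives $\mathbb P(y_j>3/4)\le C/D$.

The output of the auxiliary run is independent of link $T$, so it has $y_T>3/4$ with probability at most $C/D$. Altogether we have listed at most $T^2RS\tau+1$ bad events, a number independent of $d_0$. If none occurs, (P1) and induction over the queries show that the true run equals the auxiliary run. ∎

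*4) Scaling.* Put $\lambda=50\epsilon$. Let $M=\delta/(\ell\sqrt n)$ in case (d), and $M=L/\ell$ otherwise. In case (c), which is needed only when $\sigma>0$, take $\omega^2=\sigma^2/(b\lambda^2)$. Set $\bar T=M\Delta/(4\lambda^2)$.

Suppose first that $\bar T\ge2$ and $\bar R\ge1$. Take $T=\lfloor\bar T\rfloor$ and $R=\lfloor\bar R\rfloor$, and define

$$
f_i(x)=\frac{\lambda^2}{M}F_i\Big(\frac{Mx}{\lambda}\Big),\qquad\hat\nabla f_i(x)=\lambda\,G_i\Big(\frac{Mx}{\lambda}\Big).
$$

Assumption 2 holds because $\lambda^2\omega^2\le\sigma^2/b$. For regular data, Lemma 3 bounds the initial gap by $4T\lambda^2/M\le\Delta$. In case (d), each $f_i$ is $\delta$-smooth, which implies both $L$-smoothness and (2). In the other cases, the $f_i$ are identical and $L$-smooth. So Assumption 1 holds as well.

Let a method use at most $(T-1)R$ rounds, and take $d_0$ large. By Lemmas 3 and 5, with probability at least $1/2$ the data are regular and $\|\nabla f(\hat x)\|\ge0.03\lambda=1.5\epsilon$. By averaging, some fixed regular data give $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(1.5\epsilon)^2>\epsilon^2$. A successful method therefore has

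$$
K>(T-1)R\ge\bar T\bar R/6 .
$$

In cases (a)–(e), the product $\bar T\bar R$ is a universal multiple of, respectively,

$$
\frac{L\Delta}{\epsilon^2},\qquad\frac{\theta L\Delta}{S\epsilon^2},\qquad\frac{\theta L\Delta\nu^2}{S\epsilon^4},\qquad\frac{\theta\sqrt n\,\delta\Delta}{S\epsilon^2},\qquad\frac{\theta L\Delta}{\epsilon^2}.\tag{6}
$$

*5) The term $n\theta/S$.* Take a single block, and let $v_i$ and $u$ be as in Lemma 4 with $h=n$. Use exact gradients of

$$
f_i(x)=\frac L2\|x\|^2-\kappa\sqrt n\,\langle v_i,x\rangle,\qquad\kappa^2=\frac{L\Delta}{2}.
$$

Then $\nabla f(x)=Lx-\kappa u$, and the left side of (2) is zero. For regular data, the initial gap is $\kappa^2\|u\|^2/(2L)\le\Delta$.

All answers to client $i$ in one round are determined by the queries and $P_i^Tv_i$. Hence $K\le n\theta/(2S)$ rounds cost at most $nD/2$. Apply Lemma 4 with $z=\hat x/\|\hat x\|$, or $z=0$ if $\hat x=0$. For large $d_0$, with probability at least $1/2$ the data are regular and

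$$
\|\nabla f(\hat x)\|^2\ge\kappa^2\big(\|u\|^2-\langle u,z\rangle^2\big)\ge\kappa^2(0.99^2-0.75^2)\ge L\Delta/5 .
$$

Some fixed regular instance thus has expected error at least $L\Delta/10$, which exceeds $\epsilon^2$ when $c<1/10$. So a successful method has

$$
K>\frac{n\theta}{2S}.\tag{7}
$$

*6) Combining the bounds.* For small $c$, the condition $\epsilon^2\le cL\Delta$ gives $\bar T\ge2$ in every case except possibly (d). Since $\theta\ge2$, we have $\bar R\ge1$ in cases (a), (d) and (e).

If $\bar R<1$ in case (b) or (c), the corresponding term of (6) is $\mathcal O(L\Delta/\epsilon^2)$, and case (a) covers it. If $\bar T<2$ in case (d), its term is $\mathcal O(n\theta/S)$, and (7) covers it.

Thus $K$ is at least a universal multiple of each of the five terms of (1), and hence of their sum. Case (e) gives the additional bound for shared methods. ∎
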